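# No Free RITE: Invariant Preconditioning Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA-RITE, Shampoo and Muon produce updates that do not depend on the basis in which the weights are written, and all three rely on dense matrix products. Diagonal preconditioners are known to break this invariance, but that leaves open every other inexpensive construction. We prove that invariant preconditioning is as hard as matrix multiplication, with no assumption on the form of the update or on the optimizer state. If a rotation-invariant optimizer for an $m\times n$ weight performs $T$ operations, then its update is a linear combination of its matrix inputs plus a matrix of rank $k$, where $k$ is small enough that an $m\times k$ by $k\times n$ product takes $O(T)$ multiplications. This is tight for every $k$. We prove corresponding bounds for a single step after unlimited precomputation, for communication between devices, and for transformation-invariant LoRA optimizers. It follows that an invariant optimizer that is much cheaper than a matrix product cannot outperform momentum on quadratics that matrix preconditioning solves in two steps. It also follows that functions of the Frobenius norm are the only analytic rotation-invariant functions of a matrix that can be cheaper than matrix multiplication.

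## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a weight matrix by adding a product

$$Z=AB^\top,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r}.$$

For any invertible $R$, the pairs $(A,B)$ and $(AR,BR^{-\top})$ describe the same model. Yen et al. (2025) argued that an optimizer should treat them alike and called this property transformation invariance. They showed that diagonal preconditioners lack it. Their optimizer, LoRA-RITE, obtains it through $r\times r$ preconditioners, at about $r$ times the arithmetic of Adam.

The same pattern appears when a full matrix is trained. Adam is cheap but depends on the coordinate system. Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024) are invariant under rotations of the rows and columns, and both multiply dense matrices.

There are many options between diagonal and dense. A preconditioner can be sparse, banded or built from fast transforms. An optimizer can also store a data structure that makes later steps cheap, or use a nonlinear rule that resembles no preconditioner. This raises the question: *can any optimizer be invariant, precondition its gradients, and avoid the cost of a matrix product?*

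We prove that the answer is no. Differentiating the invariance identity turns any program for the optimizer into a program for matrix multiplication. The size of the product it can perform measures how far the optimizer is from gradient descent with momentum.

Our contributions are as follows.

- **LoRA.** A transformation-invariant step with a nonsingular preconditioner costs as much as an $(m-r)\times r$ by $r\times r$ product (Theorem 1). The products in LoRA-RITE are therefore unavoidable. A similar bound holds for updates that are only roughly aligned with the gradient (Theorem 2).
- **A structure theorem.** Our main result is that every rotation-invariant optimizer is scalar up to a low-rank correction whose size is limited by the cost. This holds for the preconditioner of each step (Theorem 3) and, with a tight trade-off, for the update itself (Theorem 4). Communication obeys a similar law (Theorem 5).
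- **Consequences.** Cheap invariant optimizers obey the convergence lower bound of momentum methods (Theorem 6). We find the cost of an approximate Muon step (Theorem 7) and classify the spectral functions that can be cheaper than matrix multiplication (Theorem 8).

## 2 Invariance and the Cost of an Optimizer

### 2.1 Definition of Invariance

The *history* $x$ is everything that an optimizer has read up to the current step $t$. We view the update as a function of $x$, so the internal state is unrestricted.

For LoRA, the history lists $(A_s,B_s,\nabla A_s,\nabla B_s)$ for $s\le t$. Here $\nabla A_s=G_sB_s$ and $\nabla B_s=G_s^\top A_s$, where $G_s$ is the gradient with respect to $Z$. We assume that the current factors have rank $r$.

**Definition 1 (Transformation Invariance; after Yen et al., 2025).** Let an invertible $R$ replace each entry of the history by $(A_sR,\ B_sR^{-\top},\ \nabla A_sR^{-\top},\ \nabla B_sR)$. An optimizer with direction $(\delta A,\delta B)$ is transformation invariant if this leaves $(A_t+\eta\,\delta A)(B_t+\eta\,\delta B)^\top$ unchanged for every learning rate $\eta$.

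For a full weight $W\in\mathbb R^{m\times n}$, the history contains *matrix inputs* $G_1,\dots,G_J\in\mathbb R^{m\times n}$. These are the gradients and, if desired, the initial weight. It may also contain any number of *auxiliary inputs*: scalars such as loss values, and vectors $u\in\mathbb R^m$ or $w\in\mathbb R^n$ such as random sketches.

**Definition 2 (Rotation Invariance).** Let $P\in O(m)$ and $Q\in O(n)$ act on a history by $G_j\mapsto PG_jQ$, $u\mapsto Pu$ and $w\mapsto Q^\top w$, fixing the scalars. An optimizer with update $F(x)\in\mathbb R^{m\times n}$ is rotation invariant if this changes $F(x)$ to $PF(x)Q$. It is *right-invariant* if this holds for $P=I$.

### 2.2 Definition of Cost

An optimizer is a program on real numbers that runs for a bounded time in each step. It may branch on signs and form affine combinations with constant coefficients, both free of charge. It pays one unit for any other real-analytic function of at most two values, such as a product, a quotient or the square root of a positive number. Absolute values and maxima are obtained by branching. The *cost of a step* is the amount paid between reading the gradient and producing the update.

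A history is *regular* if all nearby histories take the same branches. Almost every history is regular, since there are finitely many tests and the zero set of an analytic function has a boundary of measure zero. At a regular history the update is smooth. We call its derivative with respect to the current gradient the *effective preconditioner*.

The *rank* of a bilinear map is the least number of products of two linear forms from which it can be obtained linearly. Let

$$\mathsf M(a,b,d)=\text{the rank of multiplying an }a\times b\text{ by a }b\times d\text{ real matrix}.$$

This function is symmetric, monotone, and subadditive in each argument. It satisfies $\mathsf M(n,n,n)\ge n^\omega$, where $\omega$ is the exponent of matrix multiplication (Bürgisser et al., 1997). Throughout, $c$ and $C$ denote positive absolute constants that may change between statements.

### 2.3 Existing Optimizers Give Up Invariance, Speed or Preconditioning

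For $m\ge n$, known designs fall into four groups.

| Optimizer | Rotation invariant | Effective preconditioner | Work per step |
|---|---|---|---|
| Adam, Adagrad | no | diagonal | $O(mn)$ |
| Momentum, Adagrad-Norm | yes | scalar + rank $O(1)$ | $O(mn)$ |
| Rank-$k$ subspace methods | yes | scalar + rank $O(mk)$ | products of cost $\mathsf M(m,k,n)$ |
| Muon, one-sided Shampoo | yes | far from scalar | products of cost $\mathsf M(m,n,n)$ |

We will show that no invariant optimizer improves on the last three rows.

## 3 Our Lower Bounds

All proofs are in the Appendix.

### 3.1 Transformation Invariance Requires a Matrix Product

Let the columns of $A_\perp\in\mathbb R^{m\times(m-r)}$ be an orthonormal basis for the orthogonal complement of the column space of $A_t$. The part of the update that moves this column space is $A_\perp^\top\delta A$. Let $L(V)$ be its derivative when $\nabla A_t$ is perturbed by $A_\perp V$. Then $L$ is a linear operator on $\mathbb R^{(m-r)\times r}$.

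**Theorem 1.** *Let $m>r\ge2$. At every regular history, the current step of a transformation-invariant optimizer has cost*

$$T\ \ge\ \frac1{216}\cdot\frac{\operatorname{rank}L}{(m-r)r}\cdot\mathsf M(m-r,r,r).$$

Any positive definite preconditioner computed from the factors and earlier gradients gives an invertible $L$. It therefore costs a full matrix product to apply, however it is stored and however much work went into preparing it. Conversely, the rule $\delta A=-\nabla A(B^\top B)^{-1}$ (Zhang & Pilanci, 2024) and LoRA-RITE use a constant number of products of this kind, besides work on $r\times r$ matrices.

Approximate invariance is also expensive. Fix the perfectly conditioned adapter $Z_0=\operatorname{diag}(I_r,0)$, and consider nonzero gradients $G$ tangent to the rank-$r$ matrices at $Z_0$. Call a routine *$\alpha$-aligned* if, for every such $G$ and every factorization $Z_0=AB^\top$, it maps $(A,B,\nabla A,\nabla B)$ to an update with

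$$\delta Z:=\delta A\,B^\top+A\,\delta B^\top\ne0,\qquad \langle\delta Z,-G\rangle\ge\alpha\|\delta Z\|_F\|G\|_F .$$

**Theorem 2.** *Let $m>r\ge 2$. The product of two $0/1$ matrices of sizes $(m-r)\times\lfloor r/2\rfloor$ and $\lfloor r/2\rfloor\times\lceil r/2\rceil$ can be computed exactly with $O(\alpha^{-2}\log m)$ calls to any $\alpha$-aligned routine and $O(mr)$ further operations per call. The inputs to the routine need only $O(\log(m/\alpha))$ significant bits.*

This reduction treats the routine as a black box, so it does not depend on the model of Section 2.2.

### 3.2 Cheap Invariant Optimizers Are Scalar Plus Low Rank

Rotation invariance needs a different conclusion, because gradient descent has it at no cost. We show that scalar steps and low-rank corrections are the only cheap possibilities. Unless stated otherwise, $m\ge n\ge3$ from now on.

**Theorem 3.** *Consider a step of cost $T$ of a rotation-invariant optimizer at a regular history, and let $L$ be its effective preconditioner. There is a scalar $\gamma$ such that*

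$$\frac{\operatorname{rank}(L-\gamma I)}{mn}\ \le\ C\,\frac{T}{\mathsf M(m,n,n)}. \tag{1}$$

*If $L(V)=VX$ for an $n\times n$ matrix $X$, then moreover $T\ge c\,\mathsf M(m,k,n)$, where $k=\min_\gamma\operatorname{rank}(X-\gamma I)$.*

*If the optimizer is only right-invariant, then (1) holds for every $m\ge1$ with $\gamma I$ replaced by a map $V\mapsto\Gamma V$.*

Thus preconditioning a given fraction of all directions costs at least that fraction of a matrix product, up to a constant. This cost is paid in every step that does so. The next theorem describes the update itself.

**Theorem 4.** *Suppose that a rotation-invariant update $F$ is computed from its inputs at total cost at most $T$. At every regular history there are scalars $\gamma_j$ such that*

$$F(x)=\sum_{j=1}^J\gamma_jG_j+E,\qquad \mathsf M(m,\operatorname{rank}E,n)\le CT. \tag{2}$$

*The same holds at every history near which $F$ is Lipschitz.*

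The constant does not depend on the number of gradients or sketches. The bound is tight for every rank $k$, since multiplying an $m\times k$ sketch by a $k\times n$ sketch is invariant and costs $\mathsf M(m,k,n)$. If the state consists of buffers that transform like the inputs in Definition 2, we can treat the buffers as inputs and take $T$ to be the cost of one step.

**Idea of the proof.** Differentiate the invariance identity once along an infinitesimal rotation $K$ and once along an input direction $v$. The result is

$$D^2F(x)[K\cdot x,\ v]=K\cdot L(v)-L(K\cdot v). \tag{3}$$

The left side is a bilinear map of rank at most $2T$. When $K\cdot v=0$, the right side is a product of the two matrices $K$ and $L(v)$. This gives a cheap way to multiply by any matrix in the image of a commutator of $L$ with a rotation. Such images must have small dimension, since otherwise a few rotated copies would yield a faster algorithm for all products. Hence $L$ nearly commutes with the group, which forces it to be nearly scalar. A further covering argument shows that the entire non-scalar part of $L$ takes values in spaces where multiplication is cheap. This last step gives the tight bound (2).

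**Communication.** Suppose that the columns are divided between two devices, each holding at least $\lfloor n/3\rfloor$ of them. Each device receives its columns of the current gradient and must output its columns of the update. Both know all other inputs, and local computation is free.

**Theorem 5.** *If a right-invariant optimizer exchanges at most $q$ real numbers in a step, then at almost every history $L(V)=\Gamma V+\Lambda(V)$ for some matrix $\Gamma$ and some operator $\Lambda$ of rank at most $200q$.*

For example, if $L(V)=VX$ with $X$ symmetric and at rank distance $k$ from the scalar matrices, then $q\ge mk/200$. Exchanging $2mk$ numbers suffices.

### 3.3 Consequences for Convergence and for Spectral Methods

Consider the quadratics

$$f(W)=\tfrac12\operatorname{tr}\big((W-W_*)H(W-W_*)^\top\big),\qquad \kappa^{-1}I\preceq H\preceq I .$$

If $W_*$ has rank $n$, a rotation-invariant method solves this problem with two gradients. Take $G_1=\nabla f(0)$, $W_1=-G_1$ and $G_2=\nabla f(W_1)$. Then

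$$W_*=W_1\big(W_1^\top(G_2-G_1)\big)^{-1}W_1^\top W_1 .$$

The gradients therefore carry enough information, and the following lower bound is purely computational. Write $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Theorem 6.** *For every $\kappa>1$ and $1\le N<n$ there are $H$ and $W_*$, with $W_*$ of rank $n$, such that the following holds for every rotation-invariant optimizer.*

*(a) Suppose that it starts at $W_0=0$, is Lipschitz near the histories it meets, and has total cost at most $c\,\mathsf M(m,n,n)/N^2$ over $N$ steps. Then $f(W_N)\ge\frac12\theta^{2N}f(W_0)$.*

*(b) Suppose that it runs for any length of time at any cost, and then takes $N$ steps on $f$ at total cost at most $c\,\mathsf M(m,n,n)/N^2$, ending at a regular history. Then, with the earlier history held fixed, the derivative of its final error $W-W_*$ with respect to $W_*$ has norm at least $\theta^N$.*

Chebyshev momentum attains the rate in (a) up to a constant factor. Part (b) shows that an optimizer that has already learned $H$ must keep paying in order to respond quickly to a change of target.

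Next we consider Muon, which approximately maximizes $\langle F,G\rangle$ subject to $\|F\|_{\rm op}\le1$. The maximum is the nuclear norm $\|G\|_*$. Call a rule *$\alpha$-accurate* if for every $G$ of rank $n$, with positive probability over its Gaussian sketches, it returns $F$ with $\|F\|_{\rm op}\le1$ and $\langle F,G\rangle\ge\alpha\|G\|_*$.

**Theorem 7.** *If $\alpha^2n\ge32$, every rotation-invariant $\alpha$-accurate rule has worst-case cost at least $c\,\mathsf M(m,\lceil\alpha^2n\rceil,n)$.*

Conversely, accuracy $c\sqrt{k/n}$ is achieved with $O(\log n)$ products of cost $\mathsf M(m,k,n)$ and one $k\times k$ inversion (Appendix A.7).

For analytic functions of a single matrix, the intermediate range disappears.

**Theorem 8.** *Let $F$ be a rotation-invariant rule whose only input is $G$, and let $\phi$ be a real function with $\phi(PGQ)=\phi(G)$ for all orthogonal $P,Q$. Suppose that both are real-analytic on the matrices of rank $n$.*

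*(a) Either $F(G)$ is always a scalar multiple of $G$, or computing $F$ costs at least $c\,\mathsf M(m,n,n)$.*

*(b) Either $\phi$ depends only on $\|G\|_F$, or computing $\phi$ costs at least $c\,\mathsf M(m,n,n)$.*

In particular, every invariant polynomial, of any degree, is either a function of the Frobenius norm or as hard as matrix multiplication.

## 4 Related Work

**Invariant Optimizers.** The closest result is the argument of Yen et al. (2025) against diagonal preconditioners, which Theorem 1 extends to all programs. Singh (2026) rules out nonlinear entrywise rules and, following Villar et al. (2021), describes all memoryless right-invariant rules. Li et al. (2026) and Kim (2026) determine which symmetries standard optimizers respect, and Lau & Su (2026) use symmetry as a design principle. These works concern the form of invariant updates. To our knowledge, no general lower bound on their cost was known. Low-rank methods such as Sketchy (Feinberg et al., 2023) and Dion (Ahn et al., 2025) reduce the cost of matrix optimizers. Our results show that an invariant method has no other way to do so.

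**Problems as Hard as Matrix Multiplication.** Hardness is classical for particular problems, including inversion, the determinant and orthogonal bases (Baur & Strassen, 1983; Bürgisser et al., 1991, 1997). Musco et al. (2018) reduce triangle detection to accurate estimation of many spectral sums. Andrews (2022) proves hardness for every nonzero polynomial that vanishes on matrices of low rank. Our hypothesis is symmetry alone. Extracting a bilinear algorithm from second-order terms goes back to Strassen (1973), and bounding communication by the rank of a derivative to Abelson (1980). The Chebyshev step in Theorem 6 is standard (Greenbaum, 1979). The new point there is that the restriction to polynomial methods follows from the cost.

**Almost Invariant Subspaces.** We use the fact that an operator that nearly commutes with a group is close in rank to one that commutes exactly. This is due to Kazhdan & Polishchuk (2021), building on Wagner (1998). Polishchuk & Ryan (2026) proved a sharp linear bound for the underlying statement about subspaces. We include a short proof of the case we need and claim no novelty for it.

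## 5 Conclusions

An invariant optimizer must be able to multiply matrices in every direction that it preconditions. This accounts for the overhead of LoRA-RITE, Shampoo and Muon, and it identifies low-rank methods as the only invariant compromise. A cheaper preconditioner must either break the symmetry or improve matrix multiplication.

**Limitations.** The arithmetic bounds are relative to the true cost of matrix multiplication, which is unknown. A recent preprint gives $\omega\le9/4$ (OpenAI, 2026). Theorem 5 does not depend on this cost.

Except for Theorem 2, our results concern exact invariance in real arithmetic. They cover a fixed number of Newton–Schulz or subspace iterations, however inaccurate. They do not cover rules that are invariant only approximately or only in distribution.

Definition 1 asks the optimizer to accept any factorization at the step in question. A method that converts the factors to a canonical form once and then runs Adam meets this requirement only at the conversion. Finally, we bound the work of the optimizer, which can be small compared with backpropagation.

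## A Appendix

### A.1 Three Lemmas

Composing a bilinear map with linear maps on its inputs or output does not increase its rank. We use this throughout.

Let a matrix group act linearly on histories and on outputs. Write $K\cdot$ for the action of an element $K$ of its Lie algebra.

**Lemma 1.** *Let $x$ be regular and let $\mathcal V$ be a space of input perturbations preserved by the group. Suppose that $F(g(x+v))=gF(x+v)$ for $g$ near the identity and small $v\in\mathcal V$. Let $L$ be the derivative of $F$ along $\mathcal V$, and let $T$ be the cost paid after the first input affected by $\mathcal V$ is read. Then the bilinear map*

$$\tau(K,v)=K\cdot L(v)-L(K\cdot v)$$

*has rank at most $2T$.*

*Proof.* Delete the tests from the path followed at $x$. The remaining program defines an analytic map near $x$ that agrees with $F$ on nearby histories. We call it $F$ as well.

Write the paid operations as $y_i=\varphi_i(a_i,b_i)$, where $a_i,b_i$ are affine in the inputs and in earlier $y_j$. By the chain rule,

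$$D^2y_i=\beta_i+\partial_1\varphi_i\,D^2a_i+\partial_2\varphi_i\,D^2b_i,$$

$$\beta_i(u,v)=\big(Da_i[u],\,Db_i[u]\big)\,\nabla^2\varphi_i\,\big(Da_i[v],\,Db_i[v]\big)^\top .$$

By induction, each coordinate of $D^2F(x)$ is a linear combination of the $\beta_i$. Each $\beta_i$ is a sum of two products of linear forms. If operation $i$ precedes all inputs affected by $\mathcal V$, then $\beta_i(u,v)=0$ for $v\in\mathcal V$. So $D^2F(x)[u,v]$, with $u$ arbitrary and $v\in\mathcal V$, has rank at most $2T$.

Differentiating $F(e^{sK}(x+s'v))=e^{sK}F(x+s'v)$ in $s$ and $s'$ at zero gives (3). The claim follows because $K\mapsto K\cdot x$ is linear. ∎

A *translate* of a subspace $S\subseteq(\mathbb R^{a\times b})^J$ is a subspace $PSQ$, where $P,Q$ are invertible and act on all $J$ components.

**Lemma 2.** *(a) If $S\subseteq(\mathbb R^{a\times b})^J$ has codimension at most $4ab/9$, then nine translates of $S$ span the whole space.*

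*(b) Let $S\subseteq\mathbb R^{a\times b}$. If multiplying elements of $S$ by $b\times d$ matrices has rank at most $\rho$, then $\mathsf M(a,b,d)\dim S\le18\,ab\rho$.*

*Proof.* (a) Complexify $S$. The closure $\mathcal O$ of its $GL_a(\mathbb C)\times GL_b(\mathbb C)$ orbit in the Grassmannian is a projective variety. Borel's fixed point theorem states that a connected solvable algebraic group acting on a nonempty complex projective variety has a fixed point (Borel, 1991, Theorem 10.4). So some $S_0\in\mathcal O$ is preserved by invertible upper triangular matrices on the left and invertible lower triangular matrices on the right.

Diagonal matrices act on the matrix units $E_{ij}$ by distinct characters. Hence $S_0=\bigoplus_{i,j}E_{ij}\otimes S_{ij}$ with $S_{ij}\subseteq\mathbb C^J$. Triangular invariance gives $S_{ij}\subseteq S_{i'j'}$ for $i'\le i$ and $j'\le j$.

If $S_{\lceil a/3\rceil,\lceil b/3\rceil}$ were a proper subspace, then more than $(2a/3)(2b/3)$ of the $S_{ij}$ would be proper. This contradicts the codimension bound. Thus $S_0$ contains everything supported on the upper left $\lceil a/3\rceil\times\lceil b/3\rceil$ block, and nine row and column permutations of $S_0$ span the space.

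Spanning is a Zariski-open condition on $\mathcal O^9$, so it holds for some nine complex translates of $S$. Real matrices are Zariski dense among complex ones, so it also holds for nine real translates.

(b) Let $s=\dim S>0$, and write $\Pi$ for orthogonal projections. The group $O(a)\times O(b)$ acts irreducibly, so $\mathbb E\,\Pi_{PSQ}=(s/ab)I$ for Haar-random $P,Q$. For any subspace $U$,

$$\mathbb E\operatorname{rank}(\Pi_{PSQ}\Pi_U)\ \ge\ \mathbb E\,\|\Pi_{PSQ}\Pi_U\|_F^2=\frac{s}{ab}\dim U .$$

Take $U$ to be the orthogonal complement of the translates chosen so far. Then one more translate multiplies the codimension by at most $1-s/ab$. After $\lceil ab/s\rceil$ translates, the codimension is at most $ab/e<4ab/9$.

By (a), at most $18ab/s$ translates $P_iSQ_i$ span $\mathbb R^{a\times b}$. Write $X=\sum_iP_iX_iQ_i$ with $X_i\in S$ depending linearly on $X$. Then $XY=\sum_iP_i\,X_i(Q_iY)$, and each term has rank at most $\rho$. ∎

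**Lemma 3 (cf. Kazhdan & Polishchuk, 2021; Polishchuk & Ryan, 2026).** *Let $L:\mathcal V\to\mathcal W$ be a linear map between finite-dimensional orthogonal representations of a compact group. If $\operatorname{rank}(Lg-gL)\le\rho$ for all $g$, then some $L_0$ commuting with the group satisfies $\operatorname{rank}(L-L_0)\le2\rho$.*

*Proof.* Let $\mathcal G\subseteq\mathcal V\oplus\mathcal W$ be the graph of $L$. For a subspace $U$ of $\mathcal V\oplus\mathcal W$, put

$$\Phi(U)=\dim U+\dim\mathcal G-2\,\mathbb E_g\dim(U\cap g\mathcal G).$$

Then $\Phi$ is invariant under the group, and $\Phi(\mathcal G)\le2\rho$. It is lower semicontinuous on each Grassmannian by Fatou's lemma, so it attains its minimum. For any subspaces $U,U',Y$,

$$\dim((U+U')\cap Y)+\dim(U\cap U'\cap Y)\ge\dim(U\cap Y)+\dim(U'\cap Y).$$

Hence $\Phi(U+U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U')$, and the intersection of two minimizers is a minimizer. The minimizer $U$ of least dimension is therefore unique, and so it is invariant.

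Let $d_1$ and $d_2$ be the codimensions of $U\cap\mathcal G$ in $\mathcal G$ and in $U$. Invariance gives $d_1+d_2=\Phi(U)\le2\rho$. Since $U\cap\mathcal W$ meets $\mathcal G$ only in zero, its dimension is at most $d_2$. Its orthogonal complement $U_0$ in $U$ is invariant and meets $\mathcal W$ only in zero. So $U_0$ is the graph of a map that commutes with the group and is defined on an invariant subspace of $\mathcal V$. Extend this map by zero on the orthogonal complement to obtain $L_0$. Finally, $U_0\cap\mathcal G$ has codimension at most $d_1+d_2$ in $\mathcal G$. ∎

### A.2 Proof of Theorem 1

Drop the index $t$. Replacing $G$ by $G+A_\perp VB^\dagger$ adds $A_\perp V$ to $\nabla A$ and leaves $\nabla B$ unchanged. So the perturbed histories are valid.

Let $(\delta A',\delta B')$ be the direction after the history is transformed by $R$. Comparing coefficients of $\eta$ in Definition 1 gives

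$$\delta A'R^{-1}B^\top+AR\,\delta B'^\top=\delta A\,B^\top+A\,\delta B^\top .$$

Multiply on the left by $A_\perp^\top$. Since $B$ has rank $r$, we obtain $A_\perp^\top\delta A'=A_\perp^\top\delta A\,R$.

Treat $A_\perp$ as a constant, so that multiplying by it is free. The perturbation transforms as $V\mapsto VR^{-\top}$. By Lemma 1 applied to $A_\perp^\top\delta A$, the map

$$\tau(K,V)=L(V)K+L(VK^\top),\qquad K\in\mathbb R^{r\times r},$$

has rank at most $2T$.

Split $\{1,\dots,r\}$ into sets $I_1,I_2$ of size at least $\lfloor r/2\rfloor\ge r/3$. Let $S_i$ be the image under $L$ of the matrices supported on the columns $I_i$. If $V$ is supported on the columns $I_1$ and $K$ on the columns $I_2$, then $VK^\top=0$, so $\tau(K,V)=L(V)K$. Multiplying $S_1$ by arbitrary $r\times r$ matrices thus has rank at most $6T$. The same holds for $S_2$, so for $\operatorname{im}L=S_1+S_2$ the rank is at most $12T$. Lemma 2(b) now gives the theorem. ∎

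### A.3 Proof of Theorem 2

We combine the classical block-triangular reduction from multiplication to inversion with iterative refinement. Let $X_0$ and $Y$ be the given matrices. All norms are Frobenius norms. Set

$$R=\begin{pmatrix}I&Y\\0&\epsilon I\end{pmatrix},\qquad R^{-1}=\begin{pmatrix}I&-Y/\epsilon\\0&I/\epsilon\end{pmatrix},\qquad A=\begin{pmatrix}R\\0\end{pmatrix},\qquad B=\begin{pmatrix}R^{-\top}\\0\end{pmatrix}.$$

Then $AB^\top=Z_0$. Given $X\ne0$, let $G$ have lower left $(m-r)\times r$ block $(X\ \ 0)$ and zeros elsewhere. This matrix is tangent at $Z_0$. We have $\nabla B=0$, and the only nonzero block of $\nabla A$ is $(X\ \ 0)$. So the inputs require no matrix product.

Let $(D_1\ \ D_2)$ be the last $m-r$ rows of $\delta A$. The lower left block of $\delta Z$ is $\big(D_1\ \ (D_2-D_1Y)/\epsilon\big)$. Alignment says that

$$-\langle D_1,X\rangle\ge\alpha\|\delta Z\|\|X\|. \tag{4}$$

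It follows that $D_1\neq 0$, that $|\langle D_1,X\rangle|\ge\alpha\|D_1\|\|X\|$, and that $\|D_2-D_1Y\|\le\epsilon\|D_1\|/\alpha$. With $s=\langle D_1,X\rangle/\|D_1\|^2$, we get

$$\|X-sD_1\|^2\le(1-\alpha^2)\|X\|^2,\qquad \|sD_2-sD_1Y\|\le\epsilon\|X\|/\alpha .$$

Start from $X=X_0$. Repeatedly add $sD_2$ to a running sum and replace $X$ by $X-sD_1$, stopping if $X=0$. After $N$ calls, the sum differs from $X_0Y$ by at most

$$\|X_0\|\big(e^{-\alpha^2N/2}\|Y\|+2\epsilon/\alpha^3\big).$$

Both $\|X_0\|$ and $\|Y\|$ are at most $m$. Take $\epsilon$ to be the largest power of two below $\alpha^3/(8m)$, and take $N=O(\alpha^{-2}\log m)$. The error is then below $1/2$, and rounding recovers the product.

Finally, suppose that each call receives $X$ rounded to relative error $\alpha/4$. Then (4) holds for the unrounded $X$ with $\alpha/2$ in place of $\alpha$, and the same argument applies. ∎

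### A.4 Proof of Theorems 3 and 4

For a subspace $S\subseteq\mathbb R^{m\times n}$, let $\mu_R(S)$ be the rank of multiplying its elements on the right by $n\times n$ matrices. Define $\mu_L(S)$ in the same way with $m\times m$ matrices on the left. Both functions are monotone in $S$ and subadditive under sums of subspaces. Neither increases under $S\mapsto PSQ$, even for singular $P,Q$. Since $\mathsf M(n,m,m)\ge\mathsf M(m,n,n)$, Lemma 2(b) gives

$$\dim S\le\frac{18\,mn}{\mathsf M(m,n,n)}\min\{\mu_R(S),\mu_L(S)\}. \tag{5}$$

The bound involving $\mu_R$ does not need $m\ge n$.

Fix a regular history and a final stretch of the computation of cost $T$. Let $\mathcal V=\mathcal V_{\rm mat}\oplus\mathcal V_{\rm aux}$ be the space of perturbations of the inputs read during this stretch. Let $L$ be the derivative of $F$ along $\mathcal V$. For $v\in\mathcal V_{\rm mat}$, define the commutator

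$$\mathcal C_Q(v)=L(vQ)-L(v)Q .$$

**Lemma 4.** *If $F$ is right-invariant and $n\ge3$, then $\mu_R(\operatorname{im}\mathcal C_Q)\le CT$ for every $Q\in\mathbb R^{n\times n}$. Also $\mu_R(L(\mathcal V_0))\le CT$, where $\mathcal V_0\subseteq\mathcal V$ consists of the perturbations fixed by all right rotations.*

*Proof.* Let $p=\lfloor n/3\rfloor$, so that $3p\le n\le5p$. Take orthogonal subspaces $U_1,U_2\subseteq\mathbb R^n$ of dimension at most $p$, and define

$$S(U_1,U_2)=\{L(v)\Pi_{U_2}:\ v\in\mathcal V_{\rm mat},\ v=v\Pi_{U_1}\}.$$

Choose $O\in\mathbb R^{n\times p}$ with orthonormal columns orthogonal to $U_1+U_2$. For $Y\in\mathbb R^{n\times p}$, the matrix

$$K=\Pi_{U_2}YO^\top-OY^\top\Pi_{U_2}$$

is skew-symmetric. It satisfies $vK=0$ for each $v$ above, and $KO=\Pi_{U_2}Y$. Hence

$$\tau(K,v)\,O=L(v)\Pi_{U_2}Y .$$

By Lemma 1, multiplying $S(U_1,U_2)$ by $n\times p$ matrices has rank at most $2T$. Therefore $\mu_R(S(U_1,U_2))\le10T$.

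The same computation applies to $v\in\mathcal V_0$, on which $K$ acts as zero. Splitting $\mathbb R^n$ into five orthogonal pieces $U_2$ gives $\mu_R(L(\mathcal V_0))\le50T$.

Next let $Q=I-2\Pi_U$ for an arbitrary subspace $U$. Then

$$\mathcal C_Q(v)=2L(v\Pi_{U^\perp})\Pi_U-2L(v\Pi_U)\Pi_{U^\perp}. \tag{6}$$

Split each of $U$ and $U^\perp$ into five orthogonal pieces of dimension at most $p$. By (6), $\operatorname{im}\mathcal C_Q$ lies in a sum of 50 spaces $S(U_1,U_2)$.

Every orthogonal matrix is a product of two matrices of the form $I-2\Pi_U$. This follows from the real normal form, since a plane rotation is a product of two reflections. Moreover,

$$\mathcal C_{Q_1Q_2}(v)=\mathcal C_{Q_2}(vQ_1)+\mathcal C_{Q_1}(v)Q_2. \tag{7}$$

So $\mu_R(\operatorname{im}\mathcal C_Q)\le1000T$ for orthogonal $Q$. Finally, $\mathcal C_Q$ is linear in $Q$, and every real square matrix is a linear combination of four orthogonal matrices (Li & Poon, 2002). ∎

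Call a subspace *cheap* if it lies in a sum $S_R+S_L$ with $\mu_R(S_R)\le CT$ and $\mu_L(S_L)\le CT$. A sum of a bounded number of cheap subspaces is cheap. By (5), a cheap subspace has dimension at most $CmnT/\mathsf M(m,n,n)$.

**Lemma 5.** *If $F$ is rotation invariant, then $L(v)=\sum_j\gamma_jv_j+\Lambda(v)$, where the $v_j$ are the matrix components of $v$ and $\operatorname{im}\Lambda$ is cheap.*

*Proof.* Lemma 4 also holds with left and right exchanged. Each auxiliary input is fixed by all left rotations or by all right rotations, so $L(\mathcal V_{\rm aux})$ is cheap. We may therefore restrict $L$ to $\mathcal V_{\rm mat}$.

For any square matrices $P,Q$, the map

$$v\ \mapsto\ L(PvQ)-PL(v)Q=\mathcal C_Q(Pv)+\big(L(Pv)-PL(v)\big)Q \tag{8}$$

has a cheap image by Lemma 4. Its rank is thus at most $CmnT/\mathsf M(m,n,n)$.

Apply Lemma 3 to $O(m)\times O(n)$. A map commuting with this group commutes with all left and right multiplications, so it has the form $L_0(v)=\sum_j\gamma_jv_j$. We obtain $L=L_0+\Lambda$ with $\operatorname{rank}\Lambda\le CmnT/\mathsf M(m,n,n)$.

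If $\operatorname{rank}\Lambda>4mn/9$, then $\mathsf M(m,n,n)\le CT$ and all of $\mathbb R^{m\times n}$ is cheap. Otherwise, Lemma 2(a) gives

$$\mathcal V_{\rm mat}=\sum_{i=1}^9P_i(\ker\Lambda)Q_i .$$

For $v\in\ker\Lambda$, we have $\Lambda(P_ivQ_i)=L(P_ivQ_i)-P_iL(v)Q_i$. So $\operatorname{im}\Lambda$ lies in the sum of the images of nine maps of the form (8), and it is cheap. ∎

**Lemma 6.** *Let $U\subseteq\mathbb R^n$ have dimension $k\ge1$. If a cheap subspace has dimension at least $mk/3$ and consists of matrices with rows in $U$, then $\mathsf M(m,k,n)\le CT$.*

*Proof.* Let the subspace lie in $S_R+S_L$, and let the columns of $O\in\mathbb R^{n\times k}$ be an orthonormal basis of $U$. One of $S_RO$ and $S_LO$ has dimension at least $mk/6$ in $\mathbb R^{m\times k}$.

Multiplying $S_RO$ by $k\times n$ matrices has rank at most $\mu_R(S_R)$. So in the first case Lemma 2(b) gives $\mathsf M(m,k,n)\le108\,\mu_R(S_R)$. In the second case, the same lemma applied to the transposes gives $\mathsf M(m,k,n)\le\mathsf M(k,m,m)\le108\,\mu_L(S_L)$. ∎

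**Proof of Theorem 3.** Apply Lemma 5 to the current step. The image of $L-\gamma I$ is cheap, which gives (1).

If $L(V)=VX$, this image consists of all matrices whose rows lie in the row space of $X-\gamma I$. That row space has dimension at least $k$, so Lemma 6 applies.

Under right-invariance alone, Lemma 4 and (5) bound the rank of every $\mathcal C_Q$. Apply Lemma 3 to $O(n)$. The maps commuting with this group are exactly those of the form $V\mapsto\Gamma V$. ∎

**Proof of Theorem 4.** Apply Lemma 5 to the whole computation at a regular history $x$. Put $E=F(x)-\sum_j\gamma_jG_j$ and $k=\operatorname{rank}E$. We may assume $k\ge1$.

Let $K$ be a skew-symmetric $m\times m$ matrix. Differentiating invariance under the left rotations $e^{sK}$ gives $L(K\cdot x)=KF(x)$. Hence

$$\Lambda(K\cdot x)=KF(x)-\sum_j\gamma_jKG_j=KE .$$

So the space of all matrices $KE$ is cheap. Their rows lie in the row space of $E$. The skew-symmetric matrices with $KE=0$ are those supported on the orthogonal complement of the column space of $E$. The space therefore has dimension

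$$\binom m2-\binom{m-k}2=\frac{k(2m-k-1)}2\ \ge\ \frac{mk}3 .$$

Lemma 6 gives (2).

Now suppose only that $F$ is Lipschitz near $x$. If $T\ge c\,\mathsf M(m,n,n)$, then (2) is trivial. Otherwise $\operatorname{rank}\Lambda<mn$ at every regular history. Each $\gamma_j$ is then an eigenvalue of $\partial F/\partial G_j$, so near $x$ it is bounded by the Lipschitz constant. Approach $x$ by regular histories along which all $\gamma_j$ converge. Rank cannot increase in the limit, so (2) holds at $x$. ∎

### A.5 Proof of Theorem 5

Near a regular history, the output of the second device is a smooth function of its own inputs and of at most $q$ messages. Its derivative with respect to the first device's columns of the gradient therefore has rank at most $q$.

By Fubini's theorem, almost every history $x$ is regular and has the property that $xQ$ is regular for almost every $Q\in O(n)$. Invariance gives $L_{xQ}(VQ)=L_x(V)Q$. So at $x$ the same rank bound holds for almost every rotation of the splitting of $\mathbb R^n$. It then holds for every rotation, because an upper bound on rank is a closed condition.

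Any two orthogonal subspaces of dimension at most $\lfloor n/3\rfloor$ lie on opposite sides of such a splitting. Hence $\dim S(U_1,U_2)\le q$. By (6) and (7), $\operatorname{rank}\mathcal C_Q\le100q$ for every orthogonal $Q$. Lemma 3 completes the proof. ∎

For the example after the theorem, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X$. Each has multiplicity at most $n-k$. The map $V\mapsto VX-\Gamma V$ therefore has rank $\sum_j\operatorname{rank}(\lambda_jI-\Gamma)\ge mn-m(n-k)=mk$.

### A.6 Proof of Theorem 6

Let $h_0,\dots,h_N$ be the extremal points of the degree-$N$ Chebyshev polynomial on $[1/\kappa,1]$, and let $\ell_0,\dots,\ell_N$ be their Lagrange polynomials. The numbers $\ell_j(0)$ alternate in sign. So $\Theta=\sum_j|\ell_j(0)|$ is the absolute value of the Chebyshev polynomial at $0$, which is at most $\theta^{-N}$.

Put $w_j=|\ell_j(0)|/\Theta$. These weights are positive and sum to one. By interpolation, every polynomial $p$ of degree at most $N$ with $p(0)=1$ satisfies

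$$\sum_jw_j|p(h_j)|\ge\theta^N. \tag{9}$$

Let $H$ be diagonal, with $h_j$ repeated $n_j\ge\lfloor n/(N+1)\rfloor\ge n/(4N)$ times. Let $W_*$ be diagonal, with entry $\sqrt{w_j/(n_jh_j)}$ in each position belonging to $h_j$. Then $f(0)=1/2$.

**(a)** For $1\le k\le n$ we have $\mathsf M(m,n,n)\le(2n/k)\,\mathsf M(m,k,n)$. If $c$ is small enough, Theorem 4 therefore shows that the update in step $t$ is a combination of the gradients plus a matrix $E_t$ of rank at most $n/(8N^2)$. Since $G_t=(W_{t-1}-W_*)H$, induction gives

$$W_N-W_*=-W_*\,p(H)+\sum_{t=1}^NE_t\,p_t(H),$$

where $p$ and the $p_t$ are polynomials, $\deg p\le N$ and $p(0)=1$. The sum has rank at most $n/(8N)$, which is at most half of every $n_j$.

The matrix $W_*p(H)H^{1/2}$ has squared singular values $w_jp(h_j)^2/n_j$, each repeated $n_j$ times. By the Eckart–Young theorem, Jensen's inequality and (9),

$$2f(W_N)\ \ge\ \tfrac12\sum_jw_jp(h_j)^2\ \ge\ \tfrac12\theta^{2N}.$$

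**(b)** Let $\mathcal H(V)=VH$. Let $\mathcal E_t$ be the derivative with respect to $W_*$ of the error after $t$ of the final steps, so $\mathcal E_0=-I$. Apply Lemma 5 to the stretch from the first of these steps through step $t$. By the chain rule,

$$\mathcal E_t=\mathcal E_{t-1}+\sum_{s\le t}\gamma_{ts}\mathcal H\mathcal E_{s-1}+\Lambda_t,\qquad \operatorname{rank}\Lambda_t\le\frac{mn}{8N^2}.$$

The effect of auxiliary inputs such as loss values is included in $\Lambda_t$. By induction, $\mathcal E_N=-p(\mathcal H)+\Lambda$ with $\deg p\le N$, $p(0)=1$ and $\operatorname{rank}\Lambda\le mn/(8N)$.

By (9), some $j$ has $|p(h_j)|\ge\theta^N$. The corresponding eigenspace of $\mathcal H$ has dimension $mn_j>\operatorname{rank}\Lambda$, so it contains a nonzero $V\in\ker\Lambda$. Then $\|\mathcal E_N(V)\|_F\ge\theta^N\|V\|_F$. ∎

### A.7 Proof of Theorem 7

Let $T$ be the worst-case cost, and let $k\le n$ be the largest rank permitted by (2). We may assume $k<n$.

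For almost every $G$ there is a regular input at which the guarantee holds. At this input, $F=\gamma G+E$ with $\operatorname{rank}E\le k$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $G$. Weyl's inequality gives $|\gamma|\sigma_{k+1}\le\|F\|_{\rm op}\le1$, so $\|E\|_{\rm op}\le1+\sigma_1/\sigma_{k+1}$. Therefore

$$\alpha\|G\|_*\le\langle F,G\rangle\le\frac{\|G\|_F^2}{\sigma_{k+1}}+k\sigma_1\Big(1+\frac{\sigma_1}{\sigma_{k+1}}\Big).$$

By continuity, the outer inequality holds for every $G$ of rank $n$. Take $k+1$ singular values equal to $1$ and the rest equal to $\sqrt{(k+1)/n}$. This gives $\alpha\sqrt{n(k+1)}\le4(k+1)$. Hence $k\ge\alpha^2n/16-1\ge\alpha^2n/32$, and

$$\mathsf M(m,\lceil\alpha^2n\rceil,n)\le32\,\mathsf M(m,k,n)\le CT.\qquad∎$$

**The matching rule.** Let $k<n$. With constant probability, $O(\log n)$ rounds of subspace iteration from a Gaussian sketch give a rank-$k$ projection $\Pi$ with

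$$\|(I-\Pi)G\|_{\rm op}\le\tfrac32\sigma_{k+1},\qquad \sigma_i(\Pi G)^2\ge\sigma_i^2-\tfrac12\sigma_{k+1}^2\quad(i\le k)$$

(Musco & Musco, 2015, Theorem 1). Representing $\Pi$ takes one $k\times k$ inversion.

Let $F_1$ be the result of $O(\log n)$ Newton–Schulz steps on $\Pi G/\|\Pi G\|_F$, performed in factored form. Let $F_2$ be $(I-\Pi)G$ divided by a constant-factor upper estimate of its operator norm, obtained by the power method. Then $F=(F_1+F_2)/2$ is rotation invariant, has operator norm at most one, and satisfies

$$\langle F,G\rangle\ \ge\ c\Big(\sum_{i\le k}\sigma_i+\frac{(\sum_{i>k}\sigma_i)^2}{n\sigma_{k+1}}\Big)\ \ge\ c\sqrt{k/n}\,\|G\|_* .$$

The last step uses $\sum_{i\le k}\sigma_i\ge k\sigma_{k+1}$ and the inequality of arithmetic and geometric means.

### A.8 Proof of Theorem 8

**(a)** Let $G=\operatorname{diag}(\sigma)$ with $\sigma\in(0,\infty)^n$. This matrix is fixed by changing the signs of row $i$ and column $i$ together, and by changing the sign of any row below the $n$th. Invariance therefore forces $F(G)=\operatorname{diag}(\sigma_i\psi_i(\sigma))$ for analytic functions $\psi_i$. Permuting the coordinates of $\sigma$ permutes these functions.

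If two of the $\psi_i$ are identical, then all of them are. The singular value decomposition then shows that $F(G)$ is always a multiple of $G$.

Otherwise, by analyticity, the $\psi_i$ take pairwise distinct values on a nonempty open set. The matrices with singular values in this set contain an open set, and hence a regular input. At that input, $\operatorname{rank}(F(G)-\gamma G)\ge n-1$ for every $\gamma$. Theorem 4 gives $CT\ge\mathsf M(m,n-1,n)\ge\frac12\mathsf M(m,n,n)$.

**(b)** The gradient $\nabla\phi$ is an analytic rotation-invariant rule. Near a regular input, reverse-mode differentiation (Baur & Strassen, 1983) computes it at no more than five times the cost of $\phi$. Indeed, each paid operation adds two partial derivatives and two products. The proof of Theorem 4 uses the program only near one regular input, so the argument of (a) applies.

Thus either the cost of $\phi$ is at least $c\,\mathsf M(m,n,n)$, or $\nabla\phi(G)$ is always a multiple of $G$. In the second case, $\phi(\operatorname{diag}\sigma)$ is constant on each connected set $\{\sigma>0:\|\sigma\|_2=s\}$. So $\phi$ depends only on $\|G\|_F$. ∎
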